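# Critic-Only Noise in Midpoint Generative Models: Spurious Equilibria and a Stability Threshold in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Midpoint Generative Models (MGM) train a one-step generator against a regression critic. The guarantee that only the data distribution is optimal assumes that both players see the same noisy interpolant, whereas the main MGM benchmarks use *critic-only noise*. We show that the guarantee cannot be extended to this setting, even with an exact critic and unlimited data. For every noise level $\sigma>0$ and every sufficiently large dimension $d$, we construct bounded data for which a two-point distribution far from the data is an exact Nash equilibrium, against all generators with outputs in a prescribed ball. The error exceeds the standard deviation of the data and does not shrink with $\sigma$. We also determine how much critic-only noise is safe near the correct solution. For standard Gaussian data and generators satisfying a smoothness condition, local stability is guaranteed up to $\sigma$ of order $d^{-1/2}$, and no further.

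## 1 Introduction

A one-step generator is often trained against an auxiliary network that estimates its discrepancy from the data. The basic requirement on such a game is that its equilibria identify the data: if neither player can improve, the generator should be correct.

MGM, introduced by Shlenskii et al. [1], meets this requirement through a symmetry of Flow Matching. The critic sees a noisy, randomly time-flipped interpolation between a generated sample and a data sample, and predicts their difference. The optimal prediction vanishes identically exactly when the two distributions agree. This defines the generalized Midpoint Divergence, which the generator minimizes.

All three main experiments in [1] use a modified game. The critic is trained on noisy interpolants, but the generator queries it on clean ones. Small critic-only noise gives the best FID in the noise ablations of [1]. Large critic-only noise is harmful: on CIFAR-10 at $\sigma=0.5$, the FID is 56.58, compared with 3.55 when both players receive the noise. The authors suggest the mismatch between the two inputs as a possible cause. Their theory does not cover this game, and one might hope to extend it, at least approximately, to small $\sigma$.

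**We make two contributions**, both for population losses and the exact critic.

- We show that no such extension holds uniformly over data and dimension (§3.1). At every $\sigma>0$, some bounded high-dimensional data distribution admits an equilibrium at Wasserstein distance of order $\sqrt d$ from the data. The generator may deviate to any distribution on a ball that is any prescribed factor larger than the ball containing the data.
- We find the order of the largest locally safe noise level for standard Gaussian data (§3.2). Every sufficiently smooth generator is locally stable when $\sigma\le c/\sqrt d$. When $\sigma\ge C/\sqrt d$, some smooth one-parameter generator is repelled from the data.

## 2 Background

We recall the MGM objective (§2.1) and its critic-only variant (§2.2).

### 2.1 Generalized Midpoint Divergence

Let $X_0\sim q$ be a generated sample, $X_1\sim p$ a data sample and $\varepsilon\sim\mathcal N(0,\mathrm{Id})$, all independent in $\mathbb R^d$. We use the interpolant from the experiments of [1],
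$$X_t=(1-t)X_0+tX_1+\sqrt{\sigma t(1-t)}\,\varepsilon .$$
The observation $\widetilde X_t$ equals $X_t$ or $X_{1-t}$ according to a hidden fair coin. The objective is
$$\mathcal L^\sigma(q,f)=\int_0^{1/2}\mathbb E\Big[2\langle f(\widetilde X_t,t),X_1-X_0\rangle-|f(\widetilde X_t,t)|^2\Big]dt .$$
It is maximized by the *exact critic*
$$f_q^\sigma(y,t)=\mathbb E[X_1-X_0\mid \widetilde X_t=y].$$
For $\sigma,t>0$ the observation has a positive density. We use the version of $f_q^\sigma$ given by Bayes' formula, which is the only version continuous in $y$.

The maximum $D^\sigma(q,p)=\mathcal L^\sigma(q,f_q^\sigma)\ge0$ is the generalized Midpoint Divergence. For distributions with finite second moments, it vanishes if and only if $q=p$ [1, Theorem 3.3].

### 2.2 Critic-Only Noise

With *matched noise*, the generator minimizes $\mathcal L^\sigma(\cdot,f)$. With *critic-only noise*, the critic is unchanged and the generator minimizes $\mathcal L^0(\cdot,f)$.

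Extend the critic to $t\in(0,1)$ by $f(y,t)=f(y,1-t)$. Then $\mathcal L^0(q',f)=\frac12\int\Phi_f\,dq'$ for every $q'$, where
$$\Phi_f(x)=\int_0^1\mathbb E\Big[|X_1-x|^2-\big|f\big((1-t)x+tX_1,t\big)-(X_1-x)\big|^2\Big]dt. \tag{1}$$
In particular, the generator is rewarded for the critic's prediction errors.

**Definition 2.1 (Equilibrium).** Let $\mathcal B$ be a closed ball containing the support of $p$. A distribution $q$ on $\mathcal B$ is a *critic-only equilibrium in $\mathcal B$* if it minimizes $\mathcal L^0(\cdot,f_q^\sigma)$ over all distributions on $\mathcal B$. A *matched equilibrium* is defined in the same way with $\mathcal L^\sigma$.

In both cases $(q,f_q^\sigma)$ is a Nash equilibrium, with no restriction on the architecture of either player.

## 3 Limits of Critic-Only Noise

We first ask whether equilibria identify the data (§3.1), and then whether the data distribution attracts nearby generators (§3.2). The proofs are in Appendix A.

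### 3.1 Spurious Equilibria

With matched noise, identification follows directly from [1].

**Proposition 3.1 (Matched equilibria).** *For every $\sigma>0$, the only matched equilibrium in $\mathcal B$ is $q=p$.*

With critic-only noise, $p$ is still an equilibrium, because $f_p^\sigma=0$. Our main result is that there can be others, far from $p$. Let $e$ be a unit vector.

**Theorem 3.1 (Spurious equilibria at every noise level).** *For every $R>1$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\sigma>0$ and $d\ge d_0(R,\delta,\sigma)$. Let $q$ be uniform on the two points $\pm\sqrt d\,e$. Then there is a data distribution $p$, compactly supported in $\{|x|<\sqrt d\}$, such that*
$$\delta d/4\le\operatorname{tr}\operatorname{Cov}(p)\le\mathbb E|X_1|^2\le\delta d,$$
*and the minimizers of $\Phi_{f_q^\sigma}$ on $\mathcal B=\{|x|\le R\sqrt d\}$ are exactly $\pm\sqrt d\,e$.*

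*Consequently, $q$ is a critic-only equilibrium in $\mathcal B$, its support is disjoint from that of $p$, and $W_1(q,p)\ge(1-\sqrt\delta)\sqrt d$.*

The constant $\delta$ does not depend on $\sigma$. The noise can therefore be arbitrarily small relative to the average coordinate variance of the data. The two minima lie in the interior of $\mathcal B$, so the expected gradient of the loss with respect to the generator's output vanishes there.

**Idea of the construction.** Divide all points by $\sqrt d$. Think of the coordinate along $e$ as brightness, with $\pm1$ for white and black, and of the other coordinates as grain. Most data points are mid-gray with faint grain. A fraction $\delta$ have no grain and take almost any brightness except mid-gray.

The critic expects noise much stronger than the grain. On a clean input it attributes the grain to that noise, and prefers to explain the input using a grain-free data point. An interpolation of white and gray has two explanations of its brightness. The true one needs a gray data point, and no grain-free one exists. The critic therefore chooses the false one, and (1) rewards its error.

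Up to small corrections, the resulting loss is $4\log3-17/3\approx-1.272$ at white or black, and at least $-7/6$ at every other brightness. Further components of vanishing total mass place the minima exactly at the two atoms.

### 3.2 Local Stability Threshold

Now let $p=\mathcal N(0,\mathrm{Id})$, and consider a finite-dimensional generator family with $q_0=p$.

**Definition 3.1 (Regular generator).** The family $(q_\theta)$ is *$\Lambda$-regular* if two conditions hold.

1. Near $\theta=0$ we have $q_\theta=(1+r_\theta)p$, where $\theta\mapsto r_\theta$ is $C^2$ into $L^\infty(p)$ and $r_0=0$.
2. For every direction $u\ne0$, the score $g=\partial_ur_\theta|_{\theta=0}$ is nonzero and satisfies $\mathbb E_p|\nabla g|^2\le\Lambda\,\mathbb E_pg^2$.

Training against the exact critic follows the flow
$$\dot\theta=-\mathcal F(\theta),\qquad \mathcal F(\theta)=\nabla_{\theta'}\mathcal L^0(q_{\theta'},f^\sigma_{q_\theta})\big|_{\theta'=\theta}. \tag{2}$$

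**Theorem 3.2 (Stability threshold for Gaussian data).** *There are absolute constants $c,C>0$ such that the following hold for $d\ge C$.*

1. *If $0<\sigma\le c/\sqrt d$, then $\theta=0$ is locally exponentially stable for every $cd$-regular generator.*
2. *If $\sigma\ge C/\sqrt d$, there is a $5$-regular one-parameter generator $G_\theta(z)=z+\theta V(z)$, with $z\sim p$ and $V$ smooth and compactly supported, for which $\mathcal F'(0)<0$. Thus $\theta=0$ repels all nearby parameters.*
3. *With matched noise, that is, with $\mathcal L^\sigma$ replacing $\mathcal L^0$ in (2), the conclusion of part 1 holds for every $\sigma>0$.*

The scale $d^{-1/2}$ has a simple origin. The squared norm of an interpolant fluctuates by order $\sqrt d$, while removing the noise lowers it by order $\sigma d$. Once the shift dominates, the critic reports the generator's error at the wrong radius, where that error can have the opposite sign.

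## 4 Related Work

Our results relate to midpoint criteria, to noise in adversarial training, and to the analysis of adversarial equilibria.

**Midpoint and zero-flow criteria.** Wang et al. [2] showed that a vanishing midpoint velocity identifies distributions with nonvanishing characteristic functions. Shlenskii et al. [1] introduced the flipped divergences and proved their definiteness. For the noiseless interpolant, Wang et al. [3] strengthened this to $W_1^2\le2D^0$. *These results evaluate the critic on the distribution it was trained on. We study what survives when it is not.*

**Noise in adversarial training.** Instance noise [4, 5] perturbs both real and generated inputs of a discriminator. The closest earlier observation is due to Zhao et al. [6]. They found experimentally that augmenting only in the discriminator update can ruin GAN training, because the discriminator then misclassifies clean generated images. Our use of grain also draws on the observation that high-dimensional likelihoods can favor low-variance inputs [7]. *Theorem 3.1 gives an exact failure for MGM, at arbitrarily small noise and with a Bayes-optimal critic.*

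**Equilibria and local stability.** Discriminators of limited capacity admit approximate equilibria that miss the data [8], and kernel discriminators can produce bad local minima [9]. We take the Jacobian approach to stability from [10, 11]. The instability in Theorem 3.2 resembles that of off-policy temporal-difference learning [12], where a Markov operator is also paired with a distribution it does not preserve. *In Theorem 3.1 the critic is unrestricted, and the generator is globally optimal on the ball.*

## 5 Discussion and Limitations

Critic-only noise changes the equilibria of MGM, and making it small does not give a distribution-free remedy. Matched noise excludes both failures proved here.

Our results are worst-case statements about the exact critic. A neural critic may extrapolate to clean inputs differently, so the results do not contradict the good performance reported in [1]. We ran no experiments.

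In Theorem 3.1 the data depend on $\sigma$, $d$ and $R$, and the bound on generator outputs is arbitrary but finite. Realizing $q$ exactly requires a discrete latent variable or a discontinuous generator. We do not claim that gradient training converges to $q$. Theorem 3.2 concerns Gaussian data and regular generators, and fixes the threshold only up to constants.

## A Proofs

Below, $C$ denotes an absolute constant that may change from line to line. Other notation is local to each subsection.

### A.1 Proof of Proposition 3.1

Since $f_p^\sigma=0$, the distribution $p$ is an equilibrium. For the same reason, the linear term of $\mathcal L^\sigma(p,f)$ vanishes for every bounded $f$. If $q$ is a matched equilibrium, then
$$D^\sigma(q,p)=\mathcal L^\sigma(q,f_q^\sigma)\le\mathcal L^\sigma(p,f_q^\sigma)\le0,$$
so $q=p$. ∎

### A.2 Proof of Theorem 3.1

We construct a five-parameter family of data distributions. Lemma A.1 computes the loss at a coarse scale, Lemma A.2 computes it near the atoms, and Lemma A.3 bounds its derivatives. We then choose the parameters by a fixed-point argument.

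#### Construction

Divide all points by $\sqrt d$, and set
$$n=d/\sigma,\quad m=d-2,\quad \kappa=1/\log d,\quad a=1-t,\quad b=t,\quad \tau=a/b .$$
The noise now has covariance $(ab/n)\mathrm{Id}$, and $da=b^2d\tau$. Write $x=(z,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^m$, $x_\perp=(v,w)$ and $e=(1,0,0)$. Let $\Omega$ be uniform on the unit sphere of $\mathbb R^m$. The indices $s,i,j$ range over $\{\pm1\}$.

Fix $h\le0.01$, to be chosen depending only on $R$. Let $I_{ij}$ be four closed intervals of length $h$, centered at $0.02$ and $0.04$ for $i=-1$, and at $0.06$ and $0.08$ for $i=1$. Put
$$\mathcal G=\bigcup_{s,i,j}2sI_{ij}\subset\{0.03\le|u|\le0.17\},\qquad U=\{6\kappa\le|u|\le1-\kappa\}\setminus\mathcal G .$$
For $\eta=(\eta_0,\eta_+,\eta_-)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ with $|\eta|\le1$, define
$$\ell_{sij}=-5+s\eta_0+i\eta_{s,1}+j\eta_{s,2}.$$
Let $p$ be the normalized sum of the following measures.

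- **Bulk.** The law of $(0,0,6\kappa\Omega)$, with mass $1-\delta$.
- **Line.** The uniform law on $U\times\{0\}\times\{0\}$, with mass $\delta$.
- **Two rings.** The laws of $(c_i,0,\kappa\Omega)$, with masses $\mu_+=n^{-1}$ and $\mu_-=n^{-2}$, where
$$c_+=4\kappa,\qquad c_-=-\Big(16\kappa^2-\frac{\log n}{10n}\Big)^{1/2}.$$
- **Eight rails.** Rail $(s,i,j)$ consists of the points $(u,-j\varrho_i,0)$. Here $u\in2sI_{ij}$ has unnormalized density $\mu_ie^{-\ell_{sij}}\sqrt{n/(\pi|u|)}$. Independently,
$$\varrho_i=(c_i^2+\kappa^2-12\kappa^2\Omega_1)^{1/2}\in[2\kappa,6\kappa].$$

All limits below are as $d\to\infty$ with $R,h,\delta,\sigma$ fixed. They hold along any subsequence and for any choices of $\eta$.

The rings and rails have total mass $O(n^{-1/2})$. Hence $\mathbb EX_1\to0$, and $\mathbb E|X_1|^2/\delta$ tends to a number in $[1/3,1/2]$. This proves the moment bounds. The support condition is clear, and $W_1(q,p)\ge1-\mathbb E|X_1|\ge1-\sqrt\delta$.

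It remains to locate the minima of $\Phi=\Phi_f$, where $f=f_q^\sigma$. Let $\Phi^{\mathrm b}$ be (1) with the same critic but with $X_1$ drawn from the bulk. Since $|f|\le2$, the integrand of (1) is bounded by $CR$ on $|x|\le R$. Thus, for large $d$,
$$|\Phi-\Phi^{\mathrm b}|\le CR\delta\quad\text{on }|x|\le R. \tag{3}$$

#### Preliminaries

Let $\Gamma(\Theta)=\log\mathbb Ee^{\langle\Theta,\Omega\rangle}$. The product formula for Bessel functions [13, Chapter XV] gives
$$\Gamma(\Theta)=\sum_k\log(1+|\Theta|^2/\jmath_k^2),\qquad \jmath_k>m/2-1,\qquad \sum_k\jmath_k^{-2}=\frac1{2m},$$
where $\jmath_k$ are the positive zeros of $J_{m/2-1}$. Termwise differentiation gives, for large $m$,
$$\frac{1}{2m(1+9|\Theta|^2/m^2)}\le\frac{d\Gamma}{d|\Theta|^2}\le\frac1{2m},\qquad \|\nabla^k\Gamma\|_{\mathrm{op}}\le Cm^{1-k}\quad(k=2,3,4). \tag{4}$$
Also, $\nabla\Gamma(\Theta)$ is parallel to $\Theta$ and has norm at most $1$.

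An *explanation* consists of a *pair* $(a',s')\in\{a,b\}\times\{\pm1\}$ and a point $x'$. Under the prior, the pair is uniform and $x'\sim p$ is independent of it. Put $b'=1-a'$ and $Y'=a's'e+b'x'$. Then $f(y,t)$ is the posterior mean of $x'-s'e$ for the likelihood $\exp(-n|y-Y'|^2/(2ab))$.

The *weight* of a set of explanations is the prior integral of this likelihood over the set. We omit the prior's normalizing constant and the common factor $\exp(-n|y_\perp|^2/(2ab))$.

Let $y=ax+bX_1$, where $|x|\le R$ and $X_1=(0,0,6\kappa\Omega)$. To match the first coordinate of $y$, a pair needs $x'_1$ to equal
$$u=\frac{az-a's'}{b'}=\begin{cases}\tau(z-s'),&a'=a,\\ z-s'/\tau,&a'=b.\end{cases} \tag{5}$$
Call $b'|u-x_1'|$ the *misfit* of an explanation. Without the common factor, the likelihood is
$$\exp\Big(-\frac n{2ab}\big[\text{misfit}^2+O(R\kappa)\big]\Big),$$
and the error term is absent on the line.

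Fix $a$ and suppose that $z$ converges. Let $\lambda$ be the limit of the smallest misfit on the line. For any $\gamma>0$, the line explanations with misfit below $\lambda+\gamma/2$ have prior mass bounded away from zero. This gives:

**(P)** *The explanations with misfit above $\lambda+\gamma$ have posterior probability tending to $0$, uniformly in $\Omega$.*

#### The loss at a coarse scale

Define $k(a)=2/b$ for $a<1/3$ and $k(a)=2-1/a$ for $a>1/3$. Then
$$\Phi_*:=1-\int_0^1k(a)^2da=4\log3-\tfrac{17}3<-1.27 .$$
For an atom $se$, call $(a,s)$ the *true pair*. The *false pair* is $(a,-s)$ if $a<1/3$, and $(b,s)$ if $a>1/3$. Let $P$ be the posterior probability of the false pair.

**Lemma A.1.** *Let $|x|\le R$ and $z\to z_\infty$. If $|z_\infty|\ne1$, then $\liminf\Phi^{\mathrm b}(x)\ge-7/6-CRh$. If $z_\infty=s$, then*
$$\Phi^{\mathrm b}(x)=\Phi_*+\int_0^1k(a)^2\,\mathbb E(1-P^2)\,da+o(1). \tag{6}$$

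*Proof.* Since $|f_\perp|\le6\kappa$, the integrand of (1) is $-2zf_1-f_1^2+o(1)$.

Suppose that $|z_\infty|\neq1$. We treat $z_\infty\ge0$, the other case being symmetric, and write $z$ for $z_\infty$. Discard the times at which some limiting value in (5) lies in $\mathcal G\cup\{0,\pm1\}$. These have measure at most $Ch$, because $|da|\le|d\tau|/\tau$ and $|da|\le|d(1/\tau)|$. They contribute at least $-CRh$. The remaining times fall into two cases.

*Case $az<|a-b|$.* The two pairs with $a'=\min(a,b)$ have $|u|<1$, and the other two have $|u|>1$. By (P), the posterior concentrates on the line near the first two values of $u$. Their Gaussian integrals are asymptotically equal, since they have the same $b'$. Hence $f_1\to az/\max(a,b)$.

The limiting integrand is therefore $-z^2(b^{-2}-1)$ for $a<1/(2+z)$. When $z<1$, it is $-3z^2$ for $a>1/(2-z)$.

*Case $az>|a-b|$.* Every explanation with $s'=-1$ has $Y_1'\le|a-b|$. Some line explanation with $s'=1$ has strictly smaller limiting misfit. Indeed, if $az<1$, take $a'=\min(a,b)$ and $x_1'=u$; otherwise take $x'_1$ near $1$. By (P), $f_1\in[-2,0]$ up to $o(1)$, so the integrand is at least $\min(0,4z-4)-o(1)$. For $z<1$, this case occupies an interval of length $2z/(4-z^2)$.

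For $z>1$, the two cases contribute at least $-z^2/((1+z)(2+z))>-1$ in the limit. For $z<1$, they contribute at least
$$-\frac{z^2}{(1+z)(2+z)}-\frac{3z^2(1-z)}{2-z}-\frac{8z(1-z)}{4-z^2}\ge-\frac16-\frac49-\frac59=-\frac76 .$$
The bound $5/9$ follows from $67z^2-72z+20>0$.

Now let $z_\infty=s$. For almost every $a$, only the true and false pairs have limiting $|u|\le1$. The true pair has $u\to0$, so $\lambda=0$. The false pair has
$$u\to2s\tau\quad(a<1/3),\qquad u\to s(2-1/a)\quad(a>1/3). \tag{7}$$
By (P), $f_1+s=sPk(a)+o(1)$. The integrand is thus $1-P^2k(a)^2+o(1)$, and bounded convergence gives (6). ∎

#### The loss near the atoms

Around $se$, use the coordinates
$$x=se+\frac1{n\kappa}\Big(\frac{\xi_1}4,\ \frac{\xi_2}{\sqrt{17}},\ \sqrt m\,\rho\,\omega\Big),\qquad \xi\in\mathbb R^2,\quad\rho\in\mathbb R,\quad|\omega|=1 .$$
By rotation invariance in $w$, both $\Phi$ and $\Phi^{\mathrm b}$ are independent of $\omega$ and even in $\rho$. Define
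$$H(\ell)=1-(1+e^\ell)^{-2},\qquad S(\xi,r)=\sum_{i,j}H(-5+r+i\xi_1+j\xi_2).$$

**Lemma A.2.** *There is a constant $\Phi_h\in[\Phi_*,\Phi_*+h/4]$ such that the following hold.*

1. *If $(\xi,\rho)$ stays bounded, then $\Phi^{\mathrm b}(x)=\Psi_s^\eta(\xi,\rho)+o(1)$, where*
$$\Psi_s^\eta(\xi,\rho)=\Phi_h+4h\,S(\xi+\eta_s,\ s\eta_0+\rho^2/2).$$
2. *If $|x|\le R$, $z\to s$ and $|(\xi,\rho)|\to\infty$, then $\liminf\Phi^{\mathrm b}(x)\ge\Phi_*+2h$.*

*Proof.* Put $\zeta=z-s$, which tends to $0$ in both parts. First fix $\tau$ in the interior of $I_{ij}$, and let $\Theta_0=6n\kappa^2\Omega/\tau$. The weight of the true pair with ring $i$ is
$$T_i=\mu_i\exp\Big(-\frac n{2\tau}\big[(c_i-\tau\zeta)^2+\kappa^2\big]+\Gamma(\Theta_0+n\kappa w)\Big).$$
By (P) and (7), the false pair matters only with rail $(s,i,j)$. The Gaussian integral along that rail satisfies
$$\int_{2sI_{ij}}\sqrt{\frac n{\pi|u|}}\;e^{-n(u-\tau(z+s))^2/(2\tau)}du\to1 .$$
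The weight of the false pair with that rail is therefore
$$F=(1+o(1))\,\mu_ie^{-\ell_{sij}}\,\mathbb E\exp\Big(-\frac{n\varrho_i^2}{2\tau}-njv\varrho_i\Big).$$
The law of $\varrho_i$ was chosen so that
$$\mathbb Ee^{-n\varrho_i^2/(2\tau)}=\exp\Big(-\frac{n(c_i^2+\kappa^2)}{2\tau}+\Gamma(\Theta_0)\Big).$$
Let $\mathbb E^*$ denote expectation under the law of $\varrho_i$ tilted by $e^{-n\varrho_i^2/(2\tau)}$. Then
$$\log\frac{T_i}F=\ell_{sij}+\Big[nc_i\zeta-\frac{n\tau\zeta^2}2\Big]+\Big[-\log\mathbb E^*e^{-njv\varrho_i}\Big]+\Big[\Gamma(\Theta_0+n\kappa w)-\Gamma(\Theta_0)\Big]+o(1). \tag{8}$$

*Part 1.* Fix a time $a$ outside a null set. All $\Gamma$ terms in the log-weights are $O(n\kappa^4)$ by (4). The masses and Gaussian normalizations contribute $O(\log n)$, and the displacement from $se$ contributes $O(1)$. These constants may depend on $a$ and on the fixed parameters. Each relevant combination of a pair and a component therefore has weight
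$$\exp\Big(-\big(b'^2Q+o(1)\big)\frac{n\kappa^2}{2ab}\Big),$$
with $Q$ given by the table below. In the table, $u$ is the limit in (7). All other combinations are negligible by (P).

| Pair | Component | $Q$ |
|---|---|---|
| true | bulk or line | $36$ |
| true | either ring | $17$ |
| false, $u\notin\mathcal G$ | line | $0$ |
| false, $u\in\mathcal G$ | the rail over $u$ | $17$ |

Hence $P\to1$ when $u\notin\mathcal G$. If $u\in\mathcal G$ and $a>1/3$, the false pair has $b'=a$ and the true pair has $b'=b$. So $P\to1$ for $a<1/2$, and $P\to0$ for $a>1/2$. The latter times add to (6) a constant that is independent of $s$ and $\eta$ and is at most $0.17^2\cdot8h\le h/4$. Define $\Phi_h$ as $\Phi_*$ plus this constant.

The remaining times are those with $\tau\in I_{ij}$ for some $i,j$. There
$$T_-/T_+=n^{-1+1/(20\tau)}e^{O(1)},$$
so ring $i$ dominates the other ring. Thus $1-P^2=H(\log(T_i/F))+o(1)$. We evaluate the three brackets in (8).

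- The first is $i\xi_1+o(1)$.
- Under the tilt, the variable $\Omega_1$ defining $\varrho_i$ has mean in $[0,|\Theta_0|/m]$ and variance at most $C/m$, by (4). Since $|\Theta_0|/m\to0$, we get $\varrho_i/\kappa\to\sqrt{17}$ in probability. The second bracket is therefore $j\xi_2+o(1)$.
- We have $|\Theta_0+n\kappa w|^2-|\Theta_0|^2=m\rho^2+2\rho|\Theta_0|\sqrt m\langle\Omega,\omega\rangle$. By (4), the third bracket is $\rho^2/2+o(1)$ in probability.

Since $k(a)^2da=4\,d\tau$ at these times, (6) gives part 1.

*Part 2.* Pass to a subsequence and choose $i,j$ with $i\zeta\ge0$ and $jv\ge0$. Fix $\tau$ in the interior of $I_{ij}$. Restrict to the event $\langle\Omega,\omega\rangle\ge0$, which has probability $1/2$.

If $\tau|\zeta|\le4\kappa$, the three brackets in (8) are at least $|\xi_1|/4$, $|\xi_2|/3$ and $\min(\rho^2,m)/C$, respectively. Hence $T_i/F\to\infty$.

If $\tau|\zeta|>4\kappa$, then $U$ contains an interval of length $\kappa$ all of whose points are within $3\kappa$ of $\tau\zeta$. The true pair with the line then has weight at least $(\delta\kappa/2)e^{-9n\kappa^2/(2\tau)}$. This dominates $F\le e^{-(17-o(1))n\kappa^2/(2\tau)}$.

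In either case $P\to0$ on this event. By Fatou's lemma, the interval $I_{ij}$ contributes at least $4h\cdot\frac12$ to the lower limit of (6). All other contributions to the integral are nonnegative. ∎

#### Derivative bounds

**Lemma A.3.** *Draw $X_1$ in (1) from any one component of $p$. For large $d$, the resulting function of $(\xi,\rho)$ has $C^3$ norm at most $C$ on the unit ball.*

*Proof.* Every component is invariant under rotations of $w$, so the $w$-part of $X_1$ can be written as a multiple of a uniform $\Omega$. Put $y^0=ase+bX_1$. For an explanation $x'=(z',v',w')$, define
$$M=\frac{b'|w'|}{b\kappa},\qquad N=1+M+\frac{|(Y'-y^0)_{1,2}|}{b\kappa}\le7+\frac{2|Y'-y^0|}{b\kappa}.$$
Integrate out the direction of $w'$. Ignore terms common to all explanations and terms independent of $(\xi,\rho)$. The log-likelihood is then
$$\frac{\langle(\xi_1/4,\xi_2/\sqrt{17}),(Y'-y^0)_{1,2}\rangle}{b\kappa}+\Gamma(\Theta'+M\sqrt m\,\rho\omega),$$
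where $\Theta'$ is parallel to $\Omega$. The conditional mean of $w'$ is $|w'|\nabla\Gamma(\Theta'+M\sqrt m\rho\omega)$.

By (4), the derivatives of orders $1$ to $3$ of both expressions are bounded by $CN^3Z$, where $Z=1+\sqrt m|\langle\Omega,\omega\rangle|$. For the first $\rho$-derivative of the log-likelihood, use $\nabla\Gamma(\Theta')\parallel\Omega$ at $\rho=0$, and then the bound on the second derivative.

Now differentiate the posterior mean and apply Hölder's inequality. The derivatives of $x$ itself are at most $1$. Hence the integrand of (1) and its derivatives up to order $3$ are bounded by $CZ^3\,\mathbb E_{\mathrm{post}}N^9$. Since $\mathbb EZ^3\le C$, it remains to bound $\mathbb E_{\mathrm{post}}N^9$. We use $|y-y^0|\le\kappa^{11}$, which holds for large $d$, and $N\le C/(b\kappa)$.

*Case $b\ge\kappa^{10}$.* The ball of radius $12\kappa$ about any point of the support has $p$-mass at least $n^{-3}$. So the explanations with $|Y'-y|\le13b\kappa$ have prior mass at least $n^{-3}/4$. Those with $|Y'-y|>14b\kappa$ therefore have posterior probability at most $4n^3e^{-n\kappa^{12}}$. All others have $N\le37$. Thus $\mathbb E_{\mathrm{post}}N^9\le C$.

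*Case $b<\kappa^{10}$.* Explanations with the true pair have $|Y'-y^0|\le2b$, hence $N\le C/\kappa$ and $|Y'-y|\le\kappa/6$. All other explanations have $sY_1'\le1-\kappa/2$, hence $|Y'-y|\ge\kappa/3$. Their posterior probability is at most $4e^{-n\kappa^2/(24b)}$. Thus $\mathbb E_{\mathrm{post}}N^9\le C\kappa^{-9}$.

These bounds are uniform in $X_1,\xi,\rho,\eta$, and their time integral is at most $C$. They also justify differentiation under the integral. ∎

#### Choosing the parameters

Let $\Psi_s(\xi,\rho)$ be $\Phi$ in the coordinates around $se$. By Lemmas A.2 and A.3 and the Arzelà–Ascoli theorem, $\Phi^{\mathrm b}-\Psi_s^\eta\to0$ in $C^2$ on the unit ball. The other components have total mass $\delta+o(1)$. So for large $d$ and all $|\eta|\le1$,
$$\|\Psi_s-\Psi_s^\eta\|_{C^2(\text{unit ball})}\le C\delta. \tag{9}$$

The function $H$ is positive and increasing, and $H''>0$ on $(-\infty,-\log2)$. Moreover, $H(-\log2)=5/9>2H(-5)$. It follows that
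$$H(-5+r)+H(-5-r)>2H(-5)\qquad\text{for all }r\neq0 .$$
Apply this with $r=\xi_1\pm\xi_2$. The function $\Psi^0=\Phi_h+4hS(\xi,\rho^2/2)$ then has its unique minimum at the origin. Its Hessian there is diagonal and positive definite. Since $16H(-5)<1/4$,
$$\Psi^0(0)\le\Phi_*+h/2,\qquad \liminf_{|(\xi,\rho)|\to\infty}\Psi^0\ge\Phi_*+4h. \tag{10}$$

We now make both atoms stationary, with equal loss. Define
$$\mathcal T(\eta)=\big(\Psi_+(0)-\Psi_-(0),\ \nabla_\xi\Psi_+(0),\ \nabla_\xi\Psi_-(0)\big)\in\mathbb R^5 .$$
This map is continuous, by dominated convergence and the bounds in Lemma A.3. The same map built from $\Psi^\eta_s$ vanishes at $\eta=0$. Its Jacobian there is the invertible matrix
$$A=\operatorname{diag}\big(32hH'(-5),\ 16hH''(-5)\,\mathrm{Id}_4\big).$$
By (9), $|\eta-A^{-1}\mathcal T(\eta)|\le C_h(|\eta|^2+\delta)$. For small $\delta$, the map $\eta\mapsto\eta-A^{-1}\mathcal T(\eta)$ therefore sends the ball of radius $2C_h\delta$ into itself. Brouwer's theorem gives $\eta$ in this ball with $\mathcal T(\eta)=0$. Fix this $\eta$.

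Then $\Phi(e)=\Phi(-e)$. Both functions $\Psi_s$ have zero gradient at the origin, since they are even in $\rho$. For small $\delta$, (9) makes them strictly convex on a ball $B_0$ about the origin, of radius independent of $d$ and $\delta$. The origin is thus their unique minimizer on $B_0$.

Finally, choose $h$ so that $7/6+CRh<1.2$ in Lemma A.1, and take $\delta_0$ small in terms of $h$ and $R$. Suppose that for infinitely many $d$ there is $x\ne\pm e$ with $|x|\le R$ and $\Phi(x)\le\Phi(e)$. By (3) and (9),
$$\Phi^{\mathrm b}(x)\le\Psi^0(0)+C_{R,h}\delta .$$
Pass to a subsequence on which $z$ converges. By Lemma A.1 and (10), its limit is some $s\in\{\pm1\}$. By part 2 of Lemma A.2 and (10), $(\xi,\rho)$ stays bounded. Since $H$ is Lipschitz, part 1 then gives
$$\Psi^0(\xi,\rho)\le\Psi^0(0)+C'_{R,h}\delta+o(1).$$
The infimum of $\Psi^0$ outside $B_0$ is strictly larger than $\Psi^0(0)$. For small $\delta_0$ this forces $(\xi,\rho)\in B_0$, contradicting uniqueness of the minimizer there. None of the constants that determine $\delta_0$ depends on $\sigma$. ∎

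### A.3 Proof of Theorem 3.2

#### The Jacobian

Let $X,X'\sim p$ be independent. For $0<t\le1/2$, put
$$Y=(1-t)X+tX',\qquad(\alpha,\beta)=\frac{(1-t,\ t)}{\sqrt{(1-t)^2+t^2}},\qquad Z=\alpha X+\beta X'.$$
Also put $s=\sigma\alpha\beta$ and $\gamma=1/(1+s)$. The derivative $d\beta/dt$ is bounded above and below by positive absolute constants.

Let $Y^\sigma=Y+\sqrt{\sigma t(1-t)}\,\varepsilon$. For $q=(1+r)p$, summing over the flip gives
$$f_q^\sigma(y,t)=\frac{\mathbb E[(r(X)-r(X'))(X'-X)\mid Y^\sigma=y]}{\mathbb E[2+r(X)+r(X')\mid Y^\sigma=y]},$$
$$\mathcal L^0(q,f)=\int_0^{1/2}\mathbb E\Big[(r(X)-r(X'))\langle f(Y,t),X'-X\rangle-\Big(1+\frac{r(X)+r(X')}2\Big)|f(Y,t)|^2\Big]dt .$$
For a regular generator, the critic and its $\theta$-derivatives grow at most linearly in $y$, uniformly in $t$ and in small $\theta$. Hence $\mathcal F$ is $C^1$ near $0$, and $\mathcal F(0)=0$.

Let $J=D\mathcal F(0)$, and let $g$ be the score in direction $u$. With inner products and norms in $L^2(p)$,
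$$u^\top Ju=\frac12\int_0^{1/2}\langle\varphi,K\varphi\rangle\,dt, \tag{11}$$
where
$$\varphi(z)=\mathbb E[(g(X)-g(X'))(X-X')\mid Z=z],$$
$$K\varphi(z)=\mathbb E[\varphi(Z)\mid Z+\sqrt s\,\varepsilon=z]=\mathbb E\varphi(\gamma z+\sqrt{1-\gamma}\,\varepsilon).$$
For fixed $d$, the operator $K$ is bounded on $L^2(p)$ uniformly in $t$, because $\gamma^2+1-\gamma\in[3/4,1]$.

#### Hermite expansion

Write $g=\sum_{k\ge1}g_k$ and $\varphi=\sum_{k\ge0}\varphi_k$ by Hermite degree, and let $D^*g=zg-\nabla g$. The operator $D^*$ raises the degree by one, and $\nabla$ lowers it by one. Gaussian integration by parts gives
$$\|\nabla g_k\|^2=k\|g_k\|^2,\qquad\|D^*g_k\|^2=(k+d)\|g_k\|^2,\qquad\|\Delta g_k\|^2\le k(k+d)\|g_k\|^2 .$$

To compute $\varphi$ and $K$, use the generating function $e_\lambda(z)=e^{\langle\lambda,z\rangle-|\lambda|^2/2}$. Write $X=\alpha Z-\beta Z'$ and $X'=\beta Z+\alpha Z'$, where $Z'\sim p$ is independent of $Z$. For $g=e_\lambda$ we obtain
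$$\varphi=(\alpha-\beta)z(e_{\alpha\lambda}-e_{\beta\lambda})+(\alpha+\beta)\lambda(\beta e_{\alpha\lambda}+\alpha e_{\beta\lambda}),\qquad Ke_\lambda=e^{-s\gamma^2|\lambda|^2/2}e_{\gamma\lambda}.$$
Comparing powers of $\lambda$ and using $\alpha^2+\beta^2=1$ gives
$$\varphi=\sum_{k\ge1}(\mu_kD^*g_k+\nu_k\nabla g_k),\qquad K\varphi_k=\gamma^k\sum_{l\ge0}\frac{(-s/2)^l}{l!}\Delta^l\varphi_k, \tag{12}$$
where
$$\mu_k=(\alpha-\beta)(\alpha^k-\beta^k),\qquad\nu_k=\alpha^{k-1}+\beta^{k-1}.$$
These coefficients satisfy $0\le\mu_k,\nu_k\le Ce^{-k\beta^2/2}$. In addition, $\mu_k\ge1/4$ when $\beta\le1/(4\sqrt k)$.

#### Parts 1 and 3

Normalize $\|g\|=1$, and put
$$\Lambda=\sum_kk\|g_k\|^2\le cd,\qquad E=\sum_kk^{-1/2}\|g_k\|^2 .$$
Jensen's inequality gives $E\ge\Lambda^{-1/2}\ge d^{-1/2}$ and $\sum_k\sqrt k\|g_k\|^2\le\sqrt\Lambda\le cdE$.

The bounds on the coefficients give $\int\mu_k^2dt\ge k^{-1/2}/C$ and $\int\nu_k^2dt\le Ck^{-1/2}$. Apply the triangle inequality to the two sums defining $\varphi$ in (12). For all sufficiently small $c$,
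$$\int_0^{1/2}\|\varphi\|^2dt\ge c_1dE, \tag{13}$$
where $c_1>0$ does not depend on $c$.

With matched noise, the integrand of (11) is replaced by
$$\mathbb E|K\varphi(Z+\sqrt s\,\varepsilon)|^2=\sum_k\gamma^k\|\varphi_k\|^2.$$
By (13), $J+J^\top$ is then positive definite, which implies local exponential stability. This proves part 3.

For part 1, let $\sigma\sqrt d\le c\le1/10$. Then $s\le1/10$, $s\sqrt d\le\beta$ and $\gamma\le e^{-0.9s}$. Put $x_k=s(k+\sqrt{kd})/2$. For $l\ge1$, the $l$-th term of $K\varphi_k$ has norm at most $\|\varphi_k\|$ times
$$\gamma^k\frac{x_k^l}{l!}\le\Big(\frac23\Big)^{l-1}x_k\gamma^ke^{3x_k/2}\le C\Big(\frac23\Big)^l\big(\sqrt{sk}+s\sqrt{kd}\big)e^{\beta\sqrt k}.$$
For $l=0$, we have $1-\gamma^k\le\sqrt{sk}$. Terms with the same $l$ and different $k$ are orthogonal, so
$$\|(K-\mathrm{Id})\varphi\|^2\le C\sum_{k\ge1}(sk+s^2kd)\,e^{2\beta\sqrt k}\|\varphi_k\|^2 .$$
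By (12),
$$\|\varphi_k\|^2\le C(k+d)e^{-k\beta^2}\big(\|g_{k-1}\|^2+\|g_{k+1}\|^2\big).$$
Use $s\le\sigma\beta$ and integrate in $\beta$. This gives
$$\int_0^{1/2}\|(K-\mathrm{Id})\varphi\|^2dt\le C\sum_k(k+d)\Big(\sigma+\frac{\sigma^2d}{\sqrt k}\Big)\|g_k\|^2\le C(\sigma d+\sigma^2d^2E)\le Cc\,dE .$$
For small $c$, (13) and the Cauchy–Schwarz inequality make (11) positive. Thus $J+J^\top$ is positive definite, which proves part 1.

#### Part 2

Put $N=d+6$ and take $g=g_3+g_5$, where
$$g_3=z_1z_2z_3,\qquad g_5=z_1z_2z_3\,\frac{|z|^2-N}{\sqrt{2N}} .$$
These functions have Hermite degrees $3$ and $5$. They have unit norm, since $|z|^2$ has law $\chi^2_N$ under $g_3^2p$. They also satisfy $\Delta g_3=0$ and $\Delta g_5=\sqrt{2N}g_3$.

By (12), the nonzero components of $\varphi$ are
$$\varphi_2=\nu_3\nabla g_3,\qquad\varphi_4=\mu_3D^*g_3+\nu_5\nabla g_5,\qquad\varphi_6=\mu_5D^*g_5 .$$
The identity $\Delta D^*=D^*\Delta+2\nabla$ gives
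$$\Delta\varphi_4=(2\mu_3+\sqrt{2N}\nu_5)\nabla g_3,\qquad\Delta\varphi_6=\mu_5(\sqrt{2N}D^*g_3+2\nabla g_5),\qquad\Delta^2\varphi_6=4\sqrt{2N}\mu_5\nabla g_3 .$$
Consequently,
$$\langle\varphi_4,\Delta\varphi_6\rangle=\mu_3\mu_5\sqrt{2N}(d+3)+O(d).$$
Every other inner product in the expansion of $\langle\varphi,K\varphi\rangle$ is $O(d)$. Since $s\gamma\le1$, we obtain
$$\langle\varphi,K\varphi\rangle\le Cd\gamma^2-\tfrac12\mu_3\mu_5\,s\gamma^6d^{3/2}.$$

We have $\int\gamma^2dt\le C/(1+\sigma)$. Restricting to $\beta\le1/(10(1+\sigma))$ shows that $\int\mu_3\mu_5s\gamma^6dt\ge\sigma/(C(1+\sigma)^2)$. Hence
$$\int_0^{1/2}\langle\varphi,K\varphi\rangle\,dt\le\frac d{1+\sigma}\Big(C-\frac{\sigma\sqrt d}{C(1+\sigma)}\Big).$$
This is negative once $d$ and $\sigma\sqrt d$ exceed an absolute constant.

It remains to realize this score, approximately, by a regular generator. Let $\chi$ be a smooth compactly supported cutoff equal to $1$ near the origin, and put
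$$V(z)=\chi(z/L)\,\nabla(g_3/3+g_5/5)(z).$$
For small $\theta$, the map $G_\theta(z)=z+\theta V(z)$ is a diffeomorphism equal to the identity outside a compact set. Its output law therefore satisfies the first condition of Definition 3.1.

Its score is $\langle z,V\rangle-\operatorname{div}V$, which tends to $g$ in the Gaussian Sobolev space $H^1(p)$ as $L\to\infty$. The form (11) is continuous on that space, by (12) and the boundedness of $K$. Since $\|\nabla g\|^2=4\|g\|^2$, a sufficiently large $L$ gives a $5$-regular generator with $\mathcal F'(0)<0$. ∎
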